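# The Optimal Order of Local Convergence of Simple Evolutionary Algorithms with Nonspherical Cauchy Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutations with independent Cauchy components have been reported to make the running time of the (1+1)-EA on the sphere function quadratic in the dimension $\ell$. Here the order of the best possible running time is determined for large $\ell$ and scalar step sizes. In the long run, a reduction of the error by a constant factor costs $\Theta(\ell\sqrt{\log\ell})$ function evaluations. The lower bound holds for the $(1+\lambda)$- and $(1,\lambda)$-EA under every step size rule. It is attained by a (1+1)-EA that shrinks its step size geometrically and occasionally resets it using the distance to the optimum. More generally, for independent components with a symmetric unimodal density of tail index $\alpha\in(0,2)$, the order is $\ell(\log\ell)^{1-\alpha/2}$.

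## 1 Introduction

Heavy-tailed mutations were brought into evolutionary algorithms (EAs) to make the escape from local optima easier. A common implementation draws each entry of the mutation vector independently from a Cauchy distribution [1] or from another symmetric stable distribution [2]. Such vectors are not spherically symmetric. Their long steps run nearly parallel to the coordinate axes, which helps on separable multimodal problems [3]. The price to be paid near an optimum is usually assessed on the sphere function $f(x)=x'x$ with $x\in\mathbb R^\ell$.

For Gaussian mutations this model is well understood. The (1+1)-EA with a success-based step size rule needs $\Theta(\ell)$ iterations per order of magnitude [4, 5], and the analysis extends to smooth strongly convex functions [6]. Lower bounds linear in $\ell$ are known for spherically symmetric sampling [7] and for comparison-based algorithms [8]. Independent components with finite fourth moments yield asymptotically the Gaussian one-step rate [9].

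The closest earlier work is that of Rudolph [10], who extended a low-dimensional study by Kappler [11]. He found that spherical Cauchy mutations retain the linear order, and he concluded that independent Cauchy components lead to a quadratic order. This conclusion rests on a one-step approximation and on experiments, both with a step size proportional to $\|\theta\|_1/\ell^2$ at the parent $\theta$. Recent experiments with the 1/5 success rule also show a slowdown [12]. These results leave open whether some step size rule removes the slowdown and, if none does, how large it must be.

Both questions are answered here. For Cauchy components the unavoidable loss against Gaussian mutations is a factor of order $\sqrt{\log\ell}$. Thus the ranking in [10] holds for all step size rules, whereas the quadratic order is not intrinsic to the distribution.

The proofs use drift analysis in the tradition of Hajek [13]. The picture of a coordinate that moves by rare jumps also occurs in the work of Neal and Roberts [14] on Metropolis algorithms with Cauchy proposals.

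Section 2 states the main theorem and proves the lower bound on the running time. Section 3 constructs a rule that attains it. Section 4 discusses consequences for step size control, and Section 5 concludes.

## 2 Convergence Rates Under Arbitrary Step Size Rules

### 2.1 Distributions, Algorithms, and Main Result

**Definition 1**
A random vector $Z=(Z_1,\dots,Z_\ell)'$ is *factorizing with tail index* $\alpha\in(0,2)$ if its entries are i.i.d. with an even density $g$ that is nonincreasing on $[0,\infty)$ and satisfies
$$a_1(1+|x|)^{-1-\alpha}\le g(x)\le a_2(1+|x|)^{-1-\alpha}$$
for constants $a_1,a_2>0$. □

This includes the Cauchy density ($\alpha=1$) and all symmetric $\alpha$-stable densities with $\alpha<2$. The density $g$ is fixed from now on. The letters $c,C$ denote positive constants that depend only on $g$ and may change from line to line. The dimension is always assumed to exceed such a constant. Put
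$$p=\log\ell,\qquad \Lambda=\ell\,p^{1-\alpha/2}.$$
Integration of the bounds on $g$ gives, for $s>0$,
$$\mathsf E\min\{1,s^2Z_1^2\}\le Cs^\alpha,\qquad \mathsf P\{s|Z_1|\ge1\}\ge c\min\{1,s^\alpha\},\tag{1}$$
$$\mathsf P\{2\le sZ_1\le3\}\ge cs^\alpha\quad\text{if } s\le1.\tag{2}$$

At iteration $t$ the parent $\theta_t$ produces offspring $\theta_t+\eta_t^{(k)}Z_t^{(k)}$, $k=1,\dots,\lambda$, where the $Z_t^{(k)}$ are independent copies of $Z$. The $(1,\lambda)$-EA continues with the offspring of least Euclidean norm $\|\cdot\|$. In the $(1+\lambda)$-EA the parent competes as well.

A *step size rule* is any choice of numbers $\eta_t^{(k)}>0$ that are measurable with respect to $\mathcal F_t$. This $\sigma$-field contains the history and any auxiliary randomness, and it is independent of the vectors $Z_t^{(k)}$. In particular, a rule may know the location of the optimum. For $\Delta>0$ let
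$$T_\Delta=\min\{t:\|\theta_t\|\le e^{-\Delta}\|\theta_0\|\}.$$

**Theorem 1**
Let the mutations be factorizing with tail index $\alpha\in(0,2)$, let $\ell$ be sufficiently large, and let $\theta_0\ne0$.

(a) For every $\lambda\ge1$ and every step size rule, the $(1+\lambda)$-EA and the $(1,\lambda)$-EA satisfy
$$\limsup_{t\to\infty}\frac1t\log\frac{\|\theta_0\|}{\|\theta_t\|}\le\frac{C\lambda}{\Lambda}\quad\text{with probability 1.}$$
If at least $\ell^{1/4}$ entries of $\theta_0$ have modulus at least $b>0$, then also
$$\lambda\,\mathsf E[T_\Delta]\ge c\,\Lambda\,\bigl(\Delta-\log(5\|\theta_0\|/b)\bigr).$$

(b) There is a rule for the (1+1)-EA, using only the iteration counter and the parents' distances to the optimum, such that
$$\liminf_{t\to\infty}\frac1t\log\frac{\|\theta_0\|}{\|\theta_t\|}\ge\frac c\Lambda\quad\text{with probability 1},\qquad \mathsf E[T_\Delta]\le C\Lambda\,(\Delta+\log\ell).\qquad\square$$

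For example, let all entries of $\theta_0$ be equal, as in the experiments of [10], and let $\Delta\ge2\log\ell$. Then the least possible expected number of evaluations is $\Theta(\Delta\Lambda)$.

A heuristic, not used in the proofs, explains the Cauchy case. Consider an entry that is $k$ times as large as the typical mutation length $\ell\eta$. Selection pushes it inward about once in $\ell/k$ iterations, typically by a fraction $k^{-2}$. Halving it takes about $k^2$ such pushes, or $k\ell$ iterations. It receives no push in that time with probability about $e^{-k^2}$. If none of the $\ell$ entries is to be left behind, $k^2$ must be of order $\log\ell$.

### 2.2 The Influence of a Single Entry on Selection

A small change in one entry rarely decides about selection, because the other entries blur the offspring's objective function value.

**Lemma 1**
For all $y\in\mathbb R^\ell$, $\eta>0$ and $i$, the variable $\sum_{j\ne i}(y_j+\eta Z_j)^2$ has a density bounded by $C(\ell\eta^\alpha)^{-2/\alpha}$.

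**Proof:** By Khinchin's representation of unimodal laws [15, Sect. V.9], $Z_j$ is distributed as $RU$, where $U$ is uniform on $[-1,1]$ and $R>0$ is independent of $U$. Moreover, $\mathsf E[1/R]=2g(0+)\le2a_2$.

Let $\chi_j(\omega)$ be the characteristic function of $(y_j+\eta Z_j)^2$ and put $s=\eta\sqrt{|\omega|}$. The integral of $e^{\mathrm ix^2}$ over any interval has modulus at most 4. Conditioning on $R$ therefore gives
$$|\chi_j(\omega)|\le\mathsf E\min\{1,2/(Rs)\}\le\min\Bigl\{\frac{4a_2}s,\;1-\tfrac12\mathsf P\{|Z_1|\ge4/s\}\Bigr\}.$$
For $s\le8a_2$ this is at most $e^{-cs^\alpha}$ by (1). Hence
$$\int_{\mathbb R}\prod_{j\ne i}|\chi_j(\omega)|\,d\omega\le\frac4{\eta^2}\left[\int_0^\infty e^{-c(\ell-1)s^\alpha}s\,ds+\int_{8a_2}^\infty\Bigl(\frac{4a_2}s\Bigr)^{\ell-1}s\,ds\right]\le\frac C{\eta^2\ell^{2/\alpha}}.$$
The claim follows by Fourier inversion. □

### 2.3 Counting the Entries Above a Level

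The next step bounds the speed at which the number of entries above a given level can fall. The entries are counted with the even function $\phi$ given by
$$\phi(x)=\begin{cases}e^{p(x-2)-1}/(2p),&0\le x\le2+1/p,\\ (x-2)/2,&2+1/p\le x\le3,\\ 1-(5-x)^2/8,&3\le x\le5,\\ 1,&x\ge5.\end{cases}$$
It is nondecreasing in $|x|$, is 1-Lipschitz, and is at most $1/\ell$ on $[-1,1]$. Its logarithm is $p$-Lipschitz. Furthermore,
$$\phi(a+x)+\phi(a-x)-2\phi(a)\ge-8\phi(a)\min\{1,x^2\}.\tag{3}$$
For $|x|>1/2$ this is trivial. For $|x|\le1/2$ and $|a|\le5/2$ it follows from convexity on $[-3,3]$. In the remaining case use $\phi''\ge-1/4$ and $\phi(a)\ge1/4$.

Put $S(y)=\sum_i\phi(y_i)$, $n=\ell^{1/8}$, and
$$H(s)=\int_s^\infty\max\Bigl\{\frac1{n+x}-\frac1{n+n^2},\,0\Bigr\}dx\qquad(s\ge0).$$
The function $H$ is nonincreasing and vanishes for $s\ge n^2$. It satisfies $H\le p$, $H(1)\ge p/8-1$, $|H'(s)|\le1/(n+s)$, and
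$$H(s+x)\le H(s)+H'(s)\,x+\frac{4p\,x^2}{(n+s)^2}\qquad(x\ge-s).\tag{4}$$
For $x\ge-(n+s)/2$, inequality (4) follows from Taylor's formula. Otherwise its last term is at least $p$ and the other two terms on the right are nonnegative.

**Lemma 2**
Let $y\in\mathbb R^\ell$, $X=\eta Z$, $u=\ell\eta^\alpha$, and $A=\{\|y+X\|^2<\tau\}$ for some $\tau\in(0,\infty]$. Put
$$Y=\bigl[H(S(y+X))-H(S(y))\bigr]\,1_A .$$

(a) If $u\le p^2$, then $\mathsf E[Y]\le C\eta^\alpha\bigl(I(u)+e^{-cu}+\ell^{-1/10}\bigr)$, where
$$I(u)=\int_0^1\min\{1,px\}\,\min\{1,xu^{-2/\alpha}\}\,x^{-1-\alpha}\,dx.$$

(b) If $u>p^2$, then $\mathsf P\{Y>0\}\le\min\{e^{-cp^2},C\ell/\eta\}$.

**Proof:** Write $S=S(y)$, $\tilde S=S(y+X)$ and $\phi_i=\phi(y_i)$. Truncate the increments $d_i(x)=\phi(y_i+x)-\phi_i$ by setting
$$\xi_i(x)=\min\bigl\{d_i(x),\,\max\{-d_i(-x),0\}\bigr\}.$$
A check of the possible signs shows that $\xi_i(x)+\xi_i(-x)=\min\{0,d_i(x)+d_i(-x)\}$. By (3) and the Lipschitz property of $\log\phi$,
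$$|\xi_i(x)|\le\phi_i\min\{1,p|x|\},\qquad|\xi_i(x)+\xi_i(-x)|\le8\phi_i\min\{1,x^2\}.\tag{5}$$
Let $\Xi=\sum_i\xi_i(X_i)$, so that $\Xi\ge-S$. Put $v_i=|\mathsf E\,\xi_i(X_i)|+\mathsf E\,\xi_i(X_i)^2$ and $v=\sum_iv_i$. Symmetry, independence, (1) and (5) yield
$$v\le CSp^2\min\{1,\eta^\alpha\},\qquad\mathsf E[\Xi^2]\le v+v^2,\qquad\mathsf E\,e^{-\mu\xi_i(X_i)}\le1+e^\mu v_i\quad(\mu\ge0).\tag{6}$$
The last bound uses $e^{-\mu x}\le1-\mu x+e^\mu x^2$ for $|x|\le1$. With $e^\mu=1/v$, Markov's inequality gives $\mathsf P\{\Xi\le-2\}\le ev^2$. This bound is trivial if $v\ge1$.

Let $L=\{j:|y_j|\le5/2\}$, so that $|L|\ge\ell-4S$. Let $G$ be the number of $j\in L$ with $|X_j|\ge8$. For each such $j$ one has $d_j(\pm X_j)\ge3/4$ and hence $\xi_j(X_j)=0$. Consequently,
$$\tilde S\ge S+\Xi+\tfrac34G.\tag{7}$$

*Part (a).* Since $\eta^\alpha\le p^2/\ell$, it follows from (6) that
$$\frac{4p\,\mathsf E[\Xi^2]}{(n+S)^2}\le C\Bigl(\frac{p^3\eta^\alpha}n+p^5\eta^{2\alpha}\Bigr)\le C\eta^\alpha\ell^{-1/10}.$$
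If $S\ge n^2$, then $H'(S)=0$ and (4) proves the claim. So let $S<n^2$ and put $B=\{G\le2\}$. By (4) and (7),
$$Y\le H'(S)\,\Xi\,1_{A\cap B}+\frac{4p\,\Xi^2}{(n+S)^2}+p\,1_{\{\Xi\le-2\}}.\tag{8}$$
The last term has expectation at most $epv^2\le Cp^5n^4\eta^{2\alpha}\le C\eta^\alpha\ell^{-1/10}$.

To treat the first term, reverse the sign of $X_i$. This preserves the law of $X$ and the event $B$, and it turns $A$ into an event $A_i$. Thus
$$2\,\mathsf E[\xi_i(X_i)1_{A\cap B}]=\mathsf E\bigl[(\xi_i(X_i)+\xi_i(-X_i))1_{A\cap B}\bigr]+\mathsf E\bigl[\xi_i(-X_i)(1_{A_i}-1_A)1_B\bigr].$$
By (5), the modulus of the right-hand side is at most
$$9\phi_i\,\mathsf E[\min\{1,X_i^2\}1_B]+\mathsf E\bigl[|\xi_i(-X_i)|\,1_{\{|X_i|\le1\}}\,|1_{A_i}-1_A|\bigr].\tag{9}$$

Let $G_i$ be the count $G$ with index $i$ omitted. It is binomial with mean at least $cu$ and is independent of $X_i$. Also $B\subset\{G_i\le2\}$ and $\mathsf P\{G_i\le2\}\le4\,\mathsf E\,2^{-G_i}\le4e^{-cu}$. The first term of (9) is therefore at most $C\phi_i\eta^\alpha e^{-cu}$.

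The second term of (9) vanishes if $|y_i|\ge6$. Otherwise condition on $X_i=x$. The events $A$ and $A_i$ differ only if $\sum_{j\ne i}(y_j+X_j)^2$ lies in a certain interval of length $4|y_ix|\le24|x|$. By Lemma 1 this has probability at most $C\min\{1,|x|u^{-2/\alpha}\}$. The density of $X_i$ is at most $a_2\eta^\alpha|x|^{-1-\alpha}$, so the second term is at most $C\phi_i\eta^\alpha I(u)$.

Summing over $i$ and using $S\,|H'(S)|\le1$ in (8) proves (a).

*Part (b).* The event $Y>0$ requires $\tilde S<\min\{S,n^2\}$. In particular, some entry of $y+X$ must lie in $[-5,5]$, which has probability at most $10a_2\ell/\eta$.

If $S\ge4n^2$, use $\tilde S\ge\sum_i\phi_i1_{\{y_iX_i\ge0\}}$. It gives
$$\mathsf E\,e^{-\tilde S}\le\prod_i\frac{1+e^{-\phi_i}}2\le e^{-0.3S},$$
and hence $\mathsf P\{\tilde S<n^2\}\le e^{-0.2n^2}\le e^{-p^2}$.

If $S<4n^2$, then $|L|\ge\ell/2$. Recall that $\xi_j(X_j)=0$ whenever $j$ is counted by $G$. Therefore (1), (6) and (7) give
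$$\mathsf P\{\tilde S<S\}\le\mathsf E\,e^{-\Xi-3G/4}\le\exp\bigl(ev-c\ell\min\{1,\eta^\alpha\}\bigr)\le e^{-cp^2},$$
where the last step uses $Sp^2=o(\ell)$ and $u>p^2$. □

### 2.4 The Bound for the $(1+\lambda)$- and $(1,\lambda)$-EA

A given step size acts efficiently only on a limited range of levels. Integration over all levels therefore removes the step size from the estimate.

**Proof of Theorem 1(a):** Suppose first that at least $\ell^{1/4}=n^2$ entries of $\theta_0$ have modulus at least $b$. Put $r_0=b/5$ and
$$\Psi(\theta)=\int_0^{r_0}H(S(\theta/r))\,\frac{dr}r\ \ge0 .$$
Then $\Psi(\theta_0)=0$. Since $S(\theta/r)\le1$ for $r\ge\|\theta\|$,
$$\Psi(\theta)\ge(p/8-1)\log(r_0/\|\theta\|).\tag{10}$$

Fix $t$ and $k$, and condition on $\mathcal F_t$ and on all offspring except the $k$th. Ties have probability zero, so this offspring is selected on an event of the form $A$ in Lemma 2. Apply that lemma at level $r$, with $y=\theta_t/r$ and $\eta=\eta_t^{(k)}/r$. Let $Y_{k,r}$ be the resulting variable $Y$ if $u\le p^2$, and its positive part if $u>p^2$. Then
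$$\Psi(\theta_{t+1})\le\Psi(\theta_t)+N_t,\qquad N_t=\sum_{k=1}^\lambda\int_0^{r_0}Y_{k,r}\,\frac{dr}r.$$
The substitution $u=\ell(\eta_t^{(k)}/r)^\alpha$ turns the measure $dr/r$ into $du/(\alpha u)$.

For $u\le p^2$, the bound $|Y|\le\sum_i\min\{1,|X_i|\}$ and (1) show that $Y_{k,r}$ has conditional second moment at most $C\ell u$. For $u>p^2$, Lemma 2(b) bounds this moment by $Cp^2\ell(\ell/u)^{1/\alpha}$. By Minkowski's inequality the integrals converge absolutely, and $\mathsf E[N_t^2\mid\mathcal F_t]$ is bounded by a number depending only on $g$, $\ell$ and $\lambda$.

Now apply Lemma 2 to the mean, bounding the minimum in part (b) by the geometric mean:
$$\mathsf E[N_t\mid\mathcal F_t]\le\frac{C\lambda}\ell\int_0^{p^2}\bigl(I(u)+e^{-cu}+\ell^{-1/10}\bigr)du+C\lambda p\,e^{-cp^2}\ell^{(1+1/\alpha)/2}\int_1^\infty u^{-1-1/(2\alpha)}du.$$
The second summand is at most $C\lambda/\ell$. In the first, an exchange of the order of integration gives
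$$\int_0^\infty I(u)\,du=\frac2{2-\alpha}\int_0^1\min\{1,px\}\,x^{-1-\alpha/2}dx\le Cp^{\alpha/2}.$$
Altogether,
$$\mathsf E[N_t\mid\mathcal F_t]\le C\lambda\,p^{\alpha/2}/\ell.\tag{11}$$

If $\mathsf E[T_\Delta]<\infty$, optional stopping and Fatou's lemma give $\mathsf E\,\Psi(\theta_{T_\Delta})\le C\lambda p^{\alpha/2}\,\mathsf E[T_\Delta]/\ell$. Together with (10), this is the bound on the running time.

Averages of martingale differences with bounded variances tend to zero almost surely [15, Sect. VII.9]. Hence (11) implies $\limsup_t\Psi(\theta_t)/t\le C\lambda p^{\alpha/2}/\ell$, and (10) gives the bound on the rate.

Finally, let $\theta_0\ne0$ be arbitrary. If the parent is never replaced, the rate is zero. Otherwise all entries are almost surely nonzero after the first replacement, and the argument applies conditionally from that time on. □

## 3 Convergence Rate Under a Geometric Schedule

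### 3.1 The Drift of a Product Potential

The matching rule must keep all entries under control at once. Put $z=p^{\alpha/4}$ and $\zeta=z/\ell$, and define
$$V(y)=\prod_{i=1}^\ell\bigl(1+\zeta e^{y_i^2}\bigr),\qquad\pi_i=\frac{\zeta e^{y_i^2}}{1+\zeta e^{y_i^2}},\qquad w_i=\sqrt{1+y_i^2},\qquad Q(y)=\sum_i\pi_iw_i^\alpha.$$
For fixed $K$ and large $\ell$, the condition $\log V(y)\le Kz$ implies
$$\max_iy_i^2\le2p,\qquad\sum_i\pi_i\le Kz,\qquad\|y\|^2\le2K\ell.\tag{12}$$
These bounds follow, in turn, from $\log(1+x)\ge\log x$, from $\log(1+x)\ge x/(1+x)$, and from $\log(1+\zeta y_i^2)\ge\zeta y_i^2/2$ for $\zeta y_i^2\le1$.

**Lemma 3**
There are $c_1,C_1>0$, depending only on $g$, with the following property. For every $K\ge1$ there is $\gamma>0$ such that, for all sufficiently large $\ell$ and all $y$ with $\log V(y)\le Kz$, the successor $y^+$ of $y$ in the (1+1)-EA with step size $\eta=(\gamma/\ell)^{1/\alpha}$ satisfies
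$$\mathsf E\,V(y^+)\le V(y)\exp\Bigl(\frac\gamma\ell\bigl(C_1z-c_1Q(y)\bigr)\Bigr).$$

**Proof:** Let $X=\eta Z$. For $J\subset\{1,\dots,\ell\}$ put
$$D_J=\sum_{j\in J}(2y_jX_j+X_j^2),\qquad R_J=\sum_{j\in J}X_j^2+\Bigl(\sum_{j\in J}y_jX_j\Bigr)^2,\qquad q_J=\sum_{j\in J}w_j^\alpha.$$
Let $\mathsf E_J$ denote expectation over a random set $J$ that contains each $j$ independently with probability $\pi_j$. Expanding the product gives $V(y+X)/V(y)=\mathsf E_J\,e^{D_J}$. Thus
$$\mathsf E\,V(y^+)/V(y)=1+\mathsf E_J\Gamma_J,\qquad\Gamma_J=\mathsf E\bigl[(e^{D_J}-1)1_{\{D_J+D_{J^c}<0\}}\bigr].\tag{13}$$
Fix $J$ and a number $\varepsilon\in(0,1/4)$ to be chosen later. The constants $c,C$ below do not depend on $\varepsilon$, $K$ or $\gamma$.

*Step 1: entries outside $J$.* Write $W=D_{J^c}$ and $h_J=\mathsf E|e^{-W}-1|$. For $\mu\in\{1/2,1\}$, the symmetric second differences of $a\mapsto e^{-\mu a^2}$ with increment $x$ have modulus at most $2\min\{1,x^2\}$. So (1) yields $|\mathsf E\,e^{-\mu D_{\{j\}}}-1|\le C\eta^\alpha e^{y_j^2}$, and therefore
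$$|\mathsf E\,e^{-\mu W}-1|\le\beta_J:=\prod_{j\notin J}\bigl(1+C\eta^\alpha e^{y_j^2}\bigr)-1.$$
The variable $M=e^{-W/2}-1$ thus has $\mathsf E[M^2]\le3\beta_J$. Since $|e^{-W}-1|\le M^2+2|M|\le\varepsilon+2M^2/\varepsilon$,
$$h_J\le\varepsilon+6\beta_J/\varepsilon.\tag{14}$$

Let $F(d)=\mathsf P\{W<-d\}$. Markov's inequality gives $(e^d-1)F(d)\le h_J$ for all $d$. It also gives $(1-e^{-1})\mathsf P\{W\ge1\}\le h_J$. Hence
$$(e^d-1)F(d)\le h_J-\tfrac12\,1_{\{d\le-1\}}.\tag{15}$$

*Step 2: symmetrization inside $J$.* Put $d_\pm=\sum_{j\in J}X_j^2\pm2\bigl|\sum_{j\in J}y_jX_j\bigr|$. Reversing the signs of all $X_j$ with $j\in J$ shows that $2\Gamma_J=\mathsf E[\rho]$, where
$$\rho=(e^{d_+}-1)F(d_+)+(e^{d_-}-1)F(d_-).$$
One has $\rho\le e^{d_+}+e^{d_-}-2$. This is clear if $d_->0$. Otherwise use $F(d_-)\ge F(d_+)$ and $e^{d_+}+e^{d_-}\ge2$. From $\cosh x\le e^{x^2/2}$ it follows that $\rho\le2(e^{2R_J}-1)\le13R_J$ when $R_J\le\varepsilon$.

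When $R_J>\varepsilon$, apply (15) instead. Notice that $D_J\le-1$ implies both $d_-\le-1$ and $R_J\ge1/4$. In all cases,
$$\rho\le(13\varepsilon+2h_J)\min\{1,R_J/\varepsilon\}-\tfrac12\,1_{\{D_J\le-1\}}.\tag{16}$$

*Step 3: the two terms of (16).* Replace $X_j$ by zero whenever $w_j^2X_j^2>\varepsilon$. The truncated variables are independent and centered, so the mixed terms in the truncated $R_J$ have mean zero. Adding the probability that some truncation occurs gives
$$\mathsf E\min\{1,R_J/\varepsilon\}\le\sum_{j\in J}\mathsf E\min\{1,w_j^2X_j^2/\varepsilon\}\le C\varepsilon^{-\alpha/2}\eta^\alpha q_J.\tag{17}$$
This estimate is valid for every $\varepsilon>0$.

For $j\in J$ with $|y_j|\ge3$ consider the event
$$-3\le y_jX_j\le-2,\qquad|y_kX_k|\le1\ \text{ for all }k\in J\setminus\{j\},\qquad R_{J\setminus\{j\}}\le1/4.$$
These events are disjoint, and each implies $D_J\le-3+5/4<-1$. By (12), $\eta|y_j|\le1$ for large $\ell$. Hence (1), (2) and (17) show that the event with index $j$ has probability at least $c\eta^\alpha w_j^\alpha(1-C\eta^\alpha q_J)$. Let $q_J^*$ be the part of $q_J$ coming from indices with $|y_j|\ge3$. Then
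$$\mathsf P\{D_J\le-1\}\ge c\eta^\alpha q_J^*-C\eta^{2\alpha}q_J^2.\tag{18}$$

*Step 4: averaging over $J$.* By the definition of $\pi_j$ and by (12), for large $\ell$,
$$\mathsf E_Jq_J=Q,\qquad\mathsf E_Jq_J^*\ge Q-10e^9z,\qquad\mathsf E_Jq_J^2\le Q^2+Q\max_jw_j^\alpha\le p^3Q.$$
Since $(1-\pi_j)e^{y_j^2}=\pi_j/\zeta$,
$$\mathsf E_J\beta_J=\prod_j(1+C\gamma\pi_j/z)-1\le e^{C\gamma K}-1.$$
Choose $\gamma=\gamma(K,\varepsilon)$ so that this is at most $\varepsilon^2$. Conditioning on $j\in J$ can only lower the mean of $\beta_J$. Therefore $\mathsf E_J[q_J\beta_J]\le\varepsilon^2Q$, and (14) gives $\mathsf E_J[q_Jh_J]\le7\varepsilon Q$. Now (16)–(18) yield
$$\mathsf E_J\Gamma_J\le\eta^\alpha\bigl[C\varepsilon^{1-\alpha/2}Q+C\eta^\alpha p^3Q-cQ+Cz\bigr].$$
Fix $\varepsilon$, independently of $K$, so that $C\varepsilon^{1-\alpha/2}\le c/4$. For large $\ell$ also $C\eta^\alpha p^3\le c/4$. The claim follows from (13). □

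### 3.2 Convergence Rate of the (1+1)-EA

The negative drift in Lemma 3 can be spent on shrinking the step size. Over a limited time span this needs no feedback from the search.

**Theorem 2**
Let the mutations be factorizing with tail index $\alpha\in(0,2)$. There are $\gamma,\kappa,C>0$ such that the following holds for large $\ell$. Let $\sigma\ge\|\theta_0\|_\infty>0$ and $\delta=\kappa/\Lambda$, and run the (1+1)-EA with
$$\eta_t=(\gamma/\ell)^{1/\alpha}\,\sigma\,e^{-\delta(t+1)}.\tag{19}$$
Then for every $t$,
$$\mathsf P\bigl\{\|\theta_s\|\le C\sqrt\ell\,\sigma e^{-\delta s}\text{ for all }s\le t\bigr\}\ge1-(1+t/\ell)\exp\bigl(-(\log\ell)^{\alpha/4}\bigr).$$

**Proof:** Put $K_0=\max\{2,2C_1/c_1\}$ and $K=2K_0+3$. Take $\gamma$ from Lemma 3 and set $\kappa=c_1\gamma/8$. Let $y_t=e^{\delta t}\theta_t/\sigma$. Then $y_{t+1}$ arises from $\bar y=e^\delta y_t$ by one iteration with step size $(\gamma/\ell)^{1/\alpha}$.

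Suppose that $\log V(y_t)\le(K-1)z$. By (12), the passage to $\bar y$ multiplies each exponential in $V$ by a factor $1+O(\delta p)=1+o(1)$. Since $\log(1+mx)\le m\log(1+x)$ for $m\ge1$, it follows that $\log V(\bar y)\le Kz$. So (12) and Lemma 3 apply to $\bar y$.

The function $s\mapsto\log V(e^sy_t)$ has an increasing derivative. With $\pi_i$ and $Q$ evaluated at $\bar y$, this gives
$$\log\frac{V(\bar y)}{V(y_t)}\le2\delta\sum_i\pi_i\bar y_i^2\le2\delta(2p)^{1-\alpha/2}Q\le\frac{c_1\gamma}{2\ell}\,Q.$$
Lemma 3 now shows that
$$\mathsf E[V(y_{t+1})\mid\mathcal F_t]\le V(y_t)\exp\Bigl(\frac\gamma\ell\bigl(C_1z-c_1Q/2\bigr)\Bigr).$$

The exponent is positive only if $Q<K_0z$. In that case $\zeta e^{\bar y_i^2}<1$ for all $i$, because a single exception would give $Q\ge\frac12(p-\log z)^{\alpha/2}>K_0z$. It follows that
$$\log V(y_t)\le\sum_i\zeta e^{\bar y_i^2}\le2\sum_i\pi_i\le2K_0z.$$
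Thus, whatever the sign of the exponent,
$$\mathsf E[V(y_{t+1})\mid\mathcal F_t]\le V(y_t)+\frac{2C_1\gamma z}\ell\,e^{2K_0z}.$$

Initially $\log V(y_0)\le ez\le2K_0z$. Stop the process when $\log V$ first exceeds $(K-1)z=(2K_0+2)z$. By Markov's inequality for the stopped process, this happens by time $t$ with probability at most
$$(1+2C_1\gamma zt/\ell)\,e^{-2z}\le(1+t/\ell)\,e^{-z}.$$
Before stopping, (12) gives $\|y_s\|\le\sqrt{2K\ell}$. □

**Proof of Theorem 1(b):** Divide the run into phases of $t_0=\lceil2p/\delta\rceil$ iterations. At the start of each phase, restart (19) with $\sigma$ equal to the current distance to the optimum.

Since $t_0/\ell\le Cp^2$, the event in Theorem 2 has conditional probability at least $1/2$ in each phase. On this event the distance is multiplied by at most $C\sqrt\ell\,e^{-2p}\le e^{-p}$. In no phase does it increase.

The indicators of the successful phases stochastically dominate a sequence of fair coin tosses. Hence
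$$\mathsf E[T_\Delta]\le2t_0\lceil\Delta/p\rceil\le C\Lambda(\Delta+p).$$
By the strong law of large numbers, the lower limit of the rate is at least $p/(2t_0)\ge c/\Lambda$. □

## 4 Implications for Step Size Control

Theorem 1(a) covers the 1/5 success rule and lognormal self-adaptation of a single step size, with any parameter setting. No tuning of these mechanisms restores the linear order of Gaussian mutations. The theorem does not cover recombination or separate step sizes for the coordinates.

There is no conflict with the experiments in [10], which concern the particular rule $\eta=0.713\,\|\theta\|_1/\ell^2$. That rule is not analyzed here. Theorem 1(b) shows that another rule solves the same task, with $\Delta$ fixed, in $O(\ell(\log\ell)^{3/2})$ expected iterations.

Retaining the parent matters for this result. With a fixed number of offspring and a common step size, comma selection is slower by a power of $\ell$.

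**Theorem 3**
Consider the $(1,\lambda)$-EA with fixed $\lambda\ge2$, independent Cauchy components, and any rule that gives all offspring of an iteration the same step size. There is $C_\lambda>0$ such that, for $\ell$ sufficiently large in terms of $\lambda$ and for $\theta_0\ne0$,
$$\mathsf E\log\frac{\|\theta_0\|_\infty}{\|\theta_t\|_\infty}\le C_\lambda\,t\,\Bigl(\frac{\log\ell}\ell\Bigr)^{\lambda/(\lambda-1)}.$$

**Proof:** It suffices to treat one iteration from a parent $y$ with $y_1=\|y\|_\infty=1$. Let $Y=-\log\|y^+\|_\infty$, where $y^+$ is the new parent, and put $u=\ell\eta$.

With probability at least $(c\min\{1,u\})^\lambda$, every mutation has an entry of modulus at least 4, and then $Y\le-1$. If $Y>0$, the selected mutation $X$ has $|X_j|\le2$ for all $j$, and $Y\le-\log|1+X_1|$. Integration against the Cauchy density gives
$$\mathsf E\max\{0,-\log|1+\eta Z_1|\}\le C\eta\log(e+1/\eta),\qquad\mathsf P\{|\eta Z_1|\le2\}\le(1+c\eta)^{-1}.$$
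Therefore
$$\mathsf E[Y]\le C\lambda\eta\log(e+1/\eta)\,(1+c\eta)^{1-\ell}-(c\min\{1,u\})^\lambda.$$
For $u\ge1$ the right-hand side is at most $C\lambda p/\ell-c^\lambda<0$. For $1/\ell\le u\le1$ it is at most $C\lambda up/\ell-(cu)^\lambda$, whose maximum over $u$ has the claimed order. For $u\le1/\ell$ it is at most $C\lambda p/\ell^2$, which also obeys the claimed bound. □

## 5 Conclusions

On the high-dimensional sphere function, independent Cauchy components make the $(1+\lambda)$- and $(1,\lambda)$-EA slower in the long run than the Gaussian (1+1)-EA, whatever rule controls the scalar step size. The unavoidable factor is of order $\sqrt{\log\ell}$ rather than $\ell$. For the distributions of Definition 1 it is of order $(\log\ell)^{1-\alpha/2}$. A geometric schedule with occasional resets attains this order. The leading constant remains open, as does the question of whether a purely success-based rule attains the same order.

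## References

[1] X. Yao and Y. Liu. Fast evolution strategies. In *Evolutionary Programming VI*, pages 151–161. Springer, 1997.

[2] C.-Y. Lee and X. Yao. Evolutionary programming using mutations based on the Lévy probability distribution. *IEEE Transactions on Evolutionary Computation*, 8(1):1–13, 2004.

[3] N. Hansen, F. Gemperle, A. Auger, and P. Koumoutsakos. When do heavy-tail distributions help? In *PPSN IX*, pages 62–71. Springer, 2006.

[4] J. Jägersküpper. Algorithmic analysis of a basic evolutionary algorithm for continuous optimization. *Theoretical Computer Science*, 379(3):329–347, 2007.

[5] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. In *GECCO 2018*, pages 801–808. ACM, 2018.

[6] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

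[7] J. Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, Universität Dortmund, 2007.

[8] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN IX*, pages 21–31. Springer, 2006.

[9] G. Rudolph. Asymptotical convergence rates of simple evolutionary algorithms under factorizing mutation distributions. In *Artificial Evolution (AE '97)*. Springer, 1998.

[10] G. Rudolph. Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258, 1997.

[11] C. Kappler. Are evolutionary algorithms improved by large mutations? In *PPSN IV*, pages 346–355. Springer, 1996.

[12] J. de Nobel, D. Vermetten, H. Wang, A. V. Kononova, G. Rudolph, and T. Bäck. Abnormal mutations: Evolution strategies don't require Gaussianity. In *GECCO 2025*, pages 701–709. ACM, 2025.

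[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[14] P. Neal and G. Roberts. Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals. *Methodology and Computing in Applied Probability*, 13:583–601, 2011.

[15] W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. 2.* Wiley, New York, 2nd edition, 1971.
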